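# Sharp error rates for random-projection ensemble dimension reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the random-projection ensemble estimator of the central mean subspace, which keeps the best of $M$ random projections in each of $L$ groups and returns the leading eigenvectors of their average. The guarantee of Zhou and Cannings for this estimator is the sum of an unevaluated infinite-simulation error and a term of order $p/\sqrt L$. We first remove the ambient dimension $p$ from the second term, with no extra assumptions. We then show that, for Gaussian projections with the recommended dimension and group size and large $p$, the first term exceeds the largest possible error. We replace it by an explicit statistical rate. For Gaussian covariates, a polynomial least squares base method and a well-conditioned link function, the expected sin-theta error has exact order
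$$\min\Bigl\{1,\ \sqrt{p/n}+\sqrt{p/(L\log M)}\Bigr\}$$
once the sample size $n$ exceeds an explicit power of $p$. Here $\sqrt{p/n}$ is the minimax rate, and no base method can improve the other term on any dataset. In single-index models we also find the limiting error, which has a phase transition at $L=p/(4\log M)$.

**Keywords:** Central mean subspace, minimax rate, phase transition, random projection, sufficient dimension reduction.

## 1 Introduction

A regression on $p$ covariates becomes much easier when the mean response depends on only $d_0\ll p$ linear combinations $A_0^TX$. The span of $A_0$ is the *central mean subspace* (Cook and Li, 2002). Zhou and Cannings (2024) estimate it by drawing $L$ groups of $M$ random $d$-dimensional projections, keeping the one with the smallest validation error in each group, and extracting the leading eigenvectors $\hat A_0^L$ of the average. Their Theorem 1 states that, for fixed data,
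$$\mathbb E\,d_{\mathrm F}(\hat A_0^L,A_0)\le 2d_0^{1/2}\|\Pi^\infty-A_0A_0^T\|_{\mathrm{op}}+\frac{2(2\pi d_0)^{1/2}p}{L^{1/2}},\tag{1}$$
where $d_{\mathrm F}$ is the sin-theta distance and $\Pi^\infty$ is the average over infinitely many groups. Their paper later appeared at ICLR 2026; our comparisons refer to the arXiv version.

The first term of (1) is left unevaluated. The bound therefore does not show that the method is consistent, or how its error depends on $n$, $M$ and $d$.

In this paper we improve both terms. Theorem 1 replaces the factor $p$ by $O(\sqrt{d\log(2d)})$ in general, and by $O(\sqrt{\log(2d)})$ for orthonormal projections. Theorem 2 shows that, for Gaussian projections, $\Pi^\infty$ is close to a multiple of the identity, so $A_0A_0^T$ is the wrong matrix to compare it with. The same theorem gives a lower bound of order $\min\{1,\sqrt{p/(L\log M)}\}$ for every dataset and base method. Our main result, Theorem 3, is an upper bound that accounts for the randomness of the data and has no unevaluated term. It attains this lower bound and the minimax rate simultaneously (Corollary 4). Theorem 5 gives the exact number of groups at which the estimator starts to find a single index.

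Selecting projections within groups goes back to Cannings and Samworth (2017). Statistical guarantees are available for axis-aligned versions in sparse problems (Gataric et al., 2020; Zhang et al., 2023). These rely on some projections containing signal coordinates, whereas every projection in our Gaussian setting is nearly orthogonal to the signal when $d\ll p$. The idea that the best of several Gaussian draws has an informative second moment matrix also appears in work on evolution strategies (Shir and Yehudayoff, 2020).

The rate $\sqrt{p/n}$ is known for other estimators, such as sliced inverse regression (Lin et al., 2021). Our use of Hermite expansions follows Dudeja and Hsu (2018) and Ben Arous et al. (2021). Our conditioning parameter comes from a smoothed gradient outer product, an object that Yuan et al. (2023) estimate directly.

Section 2 fixes the setting, Section 3 states the results and Section 4 discusses their limitations. All proofs are in the Appendix.

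## 2 Statistical setting and methodology

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in\mathbb R^p\times\mathbb R$ with
$$\mathbb E(Y\mid X)=g_0(A_0^TX).$$
The matrix $A_0\in\mathbb R^{p\times d_0}$ has orthonormal columns, and $d_0<p$ is minimal and known. Let $A_\perp$ complete $A_0$ to an orthogonal matrix, and write $\mathcal S(A)$ for the column span of $A$. For $p\times d_0$ matrices with orthonormal columns, set
$$d_{\mathrm F}(A,A'):=2^{-1/2}\|AA^T-A'A'^T\|_F .$$
Thus $d_{\mathrm F}(A,A_0)=\|A_\perp^TA\|_F\le d_0^{1/2}$. From now on $\|\cdot\|$ is the operator norm for matrices and the Euclidean norm for vectors and tensors, while $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

### 2.1 The ensemble estimator

The inputs to Algorithm 1 of Zhou and Cannings (2024) are a distribution $Q$ on $p\times d$ matrices with unit columns, integers $L$, $M$ and $n_1<n$, and a base regression method $\hat g$. The following steps are run independently for each $\ell\in[L]$.

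1. Draw $P_{\ell,1},\dots,P_{\ell,M}$ independently from $Q$, and draw a uniformly random training set of $n_1$ observations.
2. For each $m$, fit $\hat g$ to the training pairs $(P_{\ell,m}^TX_i,Y_i)$ and compute its mean squared error $\hat R(P_{\ell,m})$ on the other observations.
3. Let $P_{\ell,*}$ be the minimiser, with ties going to the smallest index.

The columns of $\hat A_0^L$ are the $d_0$ leading eigenvectors of $\hat\Pi:=L^{-1}\sum_\ell P_{\ell,*}P_{\ell,*}^T$, with ties among eigenvalues broken uniformly at random. Let $\mathbb E_*$ denote expectation given the data. Put $\Pi^\infty:=\mathbb E_*\hat\Pi$, and let $\hat A_0^\infty$ contain its $d_0$ leading eigenvectors.

By *Gaussian projections* we mean that the columns of $P\sim Q$ are independent and uniform on the unit sphere. Throughout, $\rho:=d/p$.

## 3 Theoretical considerations

### 3.1 General projection distributions

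Our first result has the same generality as (1). Let $\Lambda$ be such that $\|P\|^2\le\Lambda$ almost surely under $Q$. We may always take $\Lambda=d$, and we may take $\Lambda=1$ if the columns are orthonormal.

**Theorem 1.** *Let $b:=\|\Pi^\infty-A_0A_0^T\|$. For any data and any inputs,*
$$\mathbb E_*d_{\mathrm F}(\hat A_0^L,A_0)\le 2d_0^{1/2}b+4\sqrt{\frac{d_0\Lambda\log(16ed)}{L}} .$$
*If the projections have orthonormal columns and $b\le1/8$, then also*
$$\mathbb E_*d_{\mathrm F}(\hat A_0^L,A_0)\le 2d_0^{1/2}b+d_0^{1/2}\Bigl(\frac1L+16d\,e^{-L/256}\Bigr).$$

The first bound is smaller than (1) for every $d<p$. Its proof, unlike that of (1), does not use $P^TP=I$. It is a direct application of the intrinsic-dimension Bernstein inequality, which Holodnak et al. (2018) used similarly for active subspaces. The second bound shows that the remainder is of order $1/L$ when $b$ is small.

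### 3.2 Gaussian projections

For Gaussian projections $b$ is not small, and a different description is needed.

**Theorem 2.** *There are universal constants $c_0,c,C>0$ for which the following holds. Suppose that the projections are Gaussian, $d_0\le d\le p/2$ and $2\le M\le e^{c_0d}$. Then, for any data, any base method and any $L$:*

*(i) $\|\Pi^\infty-\rho I\|\le C\sqrt{d\log M}/p$. If $d\le p/4$, the first term of (1) exceeds $d_0^{1/2}$.*

*(ii) If $\gamma:=\lambda_{d_0}(\Pi^\infty)-\lambda_{d_0+1}(\Pi^\infty)>0$, then*
$$\mathbb E_*d_{\mathrm F}(\hat A_0^L,\hat A_0^\infty)\le \frac C\gamma\sqrt{\frac{d_0\rho}{L}} .$$

*(iii) We have*
$$\mathbb E_*d_{\mathrm F}(\hat A_0^L,A_0)\ge c\,d_0^{1/2}\min\Bigl\{1,\sqrt{\frac p{L\log M}}\Bigr\}.$$

For large $p$, the theorem covers the values $d=\lceil\sqrt p\rceil$ and $M=10p$ recommended by Zhou and Cannings. By (i), no improvement of the second term in (1) can then give a non-trivial bound.

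### 3.3 The statistical error

We now average over the data as well. For $X\sim N_p(0,I)$, expand the link function as
$$g_0(z)=\mu+\sum_{j\ge1}\langle T_j,H_j(z)\rangle .$$
Here $T_j$ is a symmetric tensor of order $j$, and the Hermite tensors $H_j$ are scaled so that the $j$th term has variance $\|T_j\|^2$. Let $k:=\min\{j:T_j\neq0\}$, the *information exponent* of Ben Arous et al. (2021). We make two assumptions.

**(A1)** $X\sim N_p(0,I)$, and for some $C_Y\ge1$ we have $\|T_k\|\ge1/C_Y$ and $\|Y\|_q\le q^{C_Y}$ for all $q\ge2$.

**(A2)** The projections are Gaussian, $n_1=\lceil2n/3\rceil$, and $\hat g$ is least squares over polynomials of total degree at most $K$, where $K\ge k$.

The cases $K=1,2$ are the linear and quadratic base methods of Zhou and Cannings. The link need not be a polynomial, and the noise may depend on $X$.

For a $d_0\times d_0$ matrix $B$, define
$$\Psi(B):=\sum_{j=1}^K\langle T_j,B^{\otimes j}T_j\rangle .$$
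For symmetric $B$, let $\Gamma(B)$ be the gradient of $\Psi$, so that
$$a^T\Gamma(B)a=\sum_{j=1}^K j\,\langle T_j,(aa^T\otimes B^{\otimes(j-1)})T_j\rangle .$$
The ratio $\kappa:=\lambda_{\min}(\Gamma(\rho I))/\lambda_{\max}(\Gamma(\rho I))$ measures how evenly the signal is spread over $\mathcal S(A_0)$.

**Theorem 3.** *Assume (A1) and (A2). There are constants $C_0,C$, depending only on $(d_0,K,C_Y)$, such that if*
$$\sqrt p\le d\le p/2,\qquad M\ge2,\qquad \kappa d\ge C_0\log(pM),\qquad n\ge d^{K+1},\tag{2}$$
*then, for every $L\ge1$,*
$$\mathbb E\,d_{\mathrm F}(\hat A_0^L,A_0)\le\frac C\kappa\Bigl(\sqrt{\frac pn}+\sqrt{\frac p{L\log M}}\Bigr)+\frac{C\,d^{K-k}p^k\log^C(npM)}{\kappa^2\,n}.$$

In particular, the estimator is consistent as $n,L\to\infty$, even with $M=2$.

For a fixed link, $\kappa$ is bounded away from zero in each of the following cases.

- The model has a single index. Then $\kappa=1$.
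- The contraction $T_k(a,\cdot)$ is non-zero for all $a\ne0$. An example is $g_0(z)=5z_1z_2z_3$, Model 6 of Zhou and Cannings.
- The link is arbitrary, $d\asymp p$, and $K$ is large enough in terms of $g_0$. Indeed, the kernels of $\Gamma(\rho I)$ decrease with $K$. The link is constant along any vector lying in all of them, so their intersection is trivial by the minimality of $d_0$. Yuan et al. (2023) argue similarly.

In these cases both leading terms are sharp.

**Corollary 4.** *In the setting of Theorem 3, suppose that $\kappa\ge\kappa_0>0$, that $\sum_jj\|T_j\|^2<\infty$, and that $Y-g_0(A_0^TX)\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. If $n\ge d^{2(K-k)}p^{2k-1}\log^{2C}(npM)$, then*
$$\mathbb E\,d_{\mathrm F}(\hat A_0^L,A_0)\asymp\min\Bigl\{1,\sqrt{\frac pn}+\sqrt{\frac p{L\log M}}\Bigr\},$$
*with constants depending only on $(g_0,\sigma,K,C_Y,\kappa_0)$. No estimator has error of smaller order than $\sqrt{p/n}$ uniformly over $A_0$.*

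For the linear base method with $d=\lceil\sqrt p\rceil$, the requirement on $n$ is $n\gtrsim p$ up to logarithmic factors.

### 3.4 Choice of $L$, $M$ and $d$

In the setting of Corollary 4, the order of the error does not depend on $d$, and it depends on $L$ and $M$ only through $L\log M$. The minimax rate is attained if and only if $L\log M\gtrsim n$. Since the algorithm performs $LM$ fits, a bounded $M$ uses a given budget optimally up to constants. The choice $M=10p$ needs of order $p/\log p$ times as many fits for the same accuracy.

For the recommended values of $d$ and $M$ we can also identify the constant.

**Theorem 5.** *Assume (A1) and (A2) with $d_0=1$, $d=\lceil\sqrt p\rceil$ and $M=10p$. Keep $k$, $K$, $C_Y$ and $\varepsilon>0$ fixed. Let $p\to\infty$ with $n\ge p^{(K+k)/2+\varepsilon}$ and $(L\log M)/p\to\alpha\in(0,\infty)$. Then*
$$d_{\mathrm F}^2(\hat A_0^L,A_0)\to\min\Bigl\{1,\frac1{4\alpha}\Bigr\}\quad\text{in probability}.$$

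With fewer than $p/(4\log M)$ groups, the estimate is therefore asymptotically orthogonal to the truth, however large the sample. This is a transition of the type discovered by Baik et al. (2005).

## 4 Discussion and extensions

With Gaussian projections, selection produces an eigengap of order at most $\sqrt{d\log M}/p$, while the Monte Carlo fluctuations have order $\sqrt{d/(pL)}$. Their ratio accounts for the term $\sqrt{p/(L\log M)}$.

Several questions remain open. Cauchy and mixture projections are covered only by Theorem 1, and the advice in Section 3.4 should not be carried over to them. Nonparametric base methods and non-Gaussian covariates are covered only by Theorems 1 and 2.

We do not claim that the last term of Theorem 3, or the dependence on $\kappa$ and $d_0$, is optimal. For $k\ge2$, methods designed for single-index models succeed at smaller sample sizes than our bound requires (Damian et al., 2023). Finally, $C_0$ is not explicit, so Theorem 3 gives no numerical guarantee for small $p$.

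## A Technical results and proofs

We use the following form of the Davis–Kahan theorem (Yu et al., 2015, Theorem 2). If $A$ and $A'$ contain the $d_0$ leading eigenvectors of symmetric matrices $S$ and $S'$, then
$$d_{\mathrm F}(A,A')\le\frac{2d_0^{1/2}\|S-S'\|}{\lambda_{d_0}(S)-\lambda_{d_0+1}(S)} .\tag{3}$$
We also need its standard residual form, together with a converse. Write
$$\operatorname{sep}(S):=\lambda_{\min}(A_0^TSA_0)-\lambda_{\max}(A_\perp^TSA_\perp).$$

**Lemma 6.** *With $S$ and $A$ as above, $\lambda_{d_0}(S)-\lambda_{d_0+1}(S)\ge\operatorname{sep}(S)$. Moreover, for every $t\in\mathbb R$,*
$$\operatorname{sep}(S)\,d_{\mathrm F}(A,A_0)\le\|A_\perp^TSA_0\|_F\le2\|S-tI\|\,d_{\mathrm F}(A,A_0).$$

*Proof.* Interlacing gives $\lambda_{d_0}(S)\ge\lambda_{\min}(A_0^TSA_0)$ and $\lambda_{d_0+1}(S)\le\lambda_{\max}(A_\perp^TSA_\perp)$. With $V=A_\perp^TA$, the eigenvalue equation gives
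$$V(A^TSA)-(A_\perp^TSA_\perp)V=(A_\perp^TSA_0)A_0^TA .$$
Taking the inner product with $V$ proves the left inequality. For the right inequality, $S-tI$ commutes with $AA^T$, so
$$A_\perp^TSA_0=A_\perp^TAA^T(S-tI)A_0+A_\perp^T(S-tI)(I-AA^T)A_0 .$$
Each summand has Frobenius norm at most $\|S-tI\|\,d_{\mathrm F}(A,A_0)$. ∎

### A.1 Proof of Theorem 1

We condition on the data. We may assume $b<1/2$, since otherwise the claim is trivial. Then $1/2\le\|\Pi^\infty\|\le3/2$.

If $J_\ell$ are independent centred symmetric matrices with $\|J_\ell\|\le R$ and $\sum_\ell\mathbb EJ_\ell^2\preceq V$, then Tropp (2015, Theorem 7.7.1) gives
$$\mathbb P\Bigl(\Bigl\|\sum_\ell J_\ell\Bigr\|\ge t\Bigr)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Bigl(-\frac{t^2/2}{\|V\|+Rt/3}\Bigr).$$
The restriction $t\ge\|V\|^{1/2}+R/3$ made there can be dropped, because the bound exceeds one for smaller $t$. Take $J_\ell=(P_{\ell,*}P_{\ell,*}^T-\Pi^\infty)/L$, $R=\Lambda/L$ and $V=\Lambda\Pi^\infty/L$. Since $\operatorname{tr}\Pi^\infty=d$, we obtain
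$$\mathbb P(\|\hat\Pi-\Pi^\infty\|\ge t)\le16d\,e^{-Lt^2/(4\Lambda)},\qquad 0<t\le1.\tag{4}$$
Integration yields $\mathbb E\min(\|\hat\Pi-\Pi^\infty\|,1)^2\le4\Lambda\log(16ed)/L$. By (3) and the trivial bound,
$$d_{\mathrm F}(\hat A_0^L,A_0)\le2d_0^{1/2}\{b+\min(\|\hat\Pi-\Pi^\infty\|,1)\},$$
and the first claim follows.

For the second claim, let $B=A_0^TP_{1,*}P_{1,*}^TA_0$. Orthonormality gives
$$\mathbb E\|A_\perp^TP_{1,*}P_{1,*}^TA_0\|_F^2=\mathbb E\operatorname{tr}(B-B^2)\le\mathbb E\operatorname{tr}(I-B)\le d_0b .$$
Hence $\mathbb E\|A_\perp^T\hat\Pi A_0\|_F^2\le d_0(b^2+b/L)\le d_0\{b+1/(2L)\}^2$. If $\|\hat\Pi-\Pi^\infty\|\le1/8$, then $\operatorname{sep}(\hat\Pi)\ge1/2$. Apply Lemma 6 on this event, and bound the probability of its complement by (4). ∎

### A.2 Proof of Theorem 2

In this subsection the data are fixed and all constants are universal. The next lemma shows that selection barely changes the fluctuations of $\hat\Pi$. It starts from the familiar fact that choosing among $M$ candidates costs at most $\log M$ in relative entropy; compare Russo and Zou (2016).

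**Lemma 7.** *Suppose that the projections are Gaussian, $M\ge2$ and $\max(2,\log M)\le d\le p/2$. On an extended probability space there are independent $\tilde P_1,\dots,\tilde P_L\sim Q$ such that $\tilde\Pi:=L^{-1}\sum_\ell\tilde P_\ell\tilde P_\ell^T$ satisfies*
$$\hat\Pi-\Pi^\infty=\tilde\Pi-\rho I+\bar R,\qquad\mathbb E\|\bar R\|_F^2\lesssim\frac{\log M}{pL}.$$
*Consequently, $\mathbb E\|\hat\Pi-\Pi^\infty\|\lesssim\sqrt{\rho/L}+1/L$.*

*Proof.* By a union bound, the law of $P_{\ell,*}$ has density at most $M$ with respect to $Q$. The measure $Q$ is uniform on a product of spheres with Ricci curvature $p-2$. It therefore satisfies Talagrand's inequality $W_2^2(\cdot,Q)\le2\,\mathrm{KL}(\cdot\,\|\,Q)/(p-2)$ (Otto and Villani, 2000). Independently for each $\ell$, we may thus couple $P_{\ell,*}$ with $\tilde P_\ell\sim Q$ so that
$$\mathbb E\|P_{\ell,*}-\tilde P_\ell\|_F^2\le\frac{2\log M}{p-2}.$$

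Let $R_\ell=P_{\ell,*}P_{\ell,*}^T-\tilde P_\ell\tilde P_\ell^T$. Then $\|R_\ell\|_F\le2d$ and
$$\|R_\ell\|_F\le(\|P_{\ell,*}\|+\|\tilde P_\ell\|)\,\|P_{\ell,*}-\tilde P_\ell\|_F .$$
For $N$ independent uniform unit vectors $v_i\in\mathbb R^p$, Vershynin (2018, Theorem 4.6.1) gives, with probability at least $1-2e^{-t}$,
$$\Bigl\|\sum_i(p\,v_iv_i^T-I)\Bigr\|\lesssim\sqrt{N(p+t)}+p+t .$$
With $N=d$ this gives $Q(\|P\|>C)\le2e^{-2p}$, and so
$$\mathbb E\|R_\ell\|_F^2\lesssim(\log M)/p+d^2Me^{-2p}\lesssim(\log M)/p .$$
The first claim follows with $\bar R=L^{-1}\sum_\ell(R_\ell-\mathbb ER_\ell)$. Taking $N=Ld$ gives $\mathbb E\|\tilde\Pi-\rho I\|\lesssim\sqrt{\rho/L}+1/L$, and hence the second claim. ∎

*Proof of Theorem 2.* Note that $d\ge(\log2)/c_0$, so $d$ and $p$ are large when $c_0$ is small.

(i) For a unit vector $v$, the variable $\|P^Tv\|^2-\rho$ is a sum of $d$ independent centred variables with sub-exponential norm $O(1/p)$. The usual maximal inequality gives
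$$|v^T\Pi^\infty v-\rho|\le\mathbb E\max_m\bigl|\|P_{1,m}^Tv\|^2-\rho\bigr|\le C\sqrt{d\log M}/p\le Cc_0^{1/2}\rho .$$
If $\rho\le1/4$ and $c_0$ is small, then $\|\Pi^\infty\|<1/2$, so $b>1/2$.

(ii) If $L\rho\ge1$, combine (3) with Lemma 7. Otherwise (i) gives $\gamma\lesssim\rho\le\sqrt{\rho/L}$, and the claim is trivial.

(iii) Suppose first that $L\rho\ge1/8$. The matrix $V=A_\perp^T\tilde\Pi A_0$ is $L^{-1}$ times a sum of $Ld$ independent centred matrices. Each has squared Frobenius norm with mean $\asymp d_0/p$ and second moment at most $3d_0^2/p^2$. Thus
$$\mathbb E\|V\|_F^2\asymp d_0\rho/L,\qquad\mathbb E\|V\|_F^4\lesssim(d_0\rho/L)^2 .$$
By the Paley–Zygmund inequality, $\|V\|_F\gtrsim\sqrt{d_0\rho/L}$ with probability at least some universal $c_1>0$.

Put $\Delta=A_\perp^T\Pi^\infty A_0$. The law of $V$ is symmetric and $\max_\pm\|\Delta\pm V\|_F\ge\|V\|_F$. Hence $\|\Delta+V\|_F\gtrsim\sqrt{d_0\rho/L}$ with probability at least $c_1/2$. By Lemma 7, part (i) and Markov's inequality, with probability at least $1-c_1/4$ we also have
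$$\|\bar R\|_F\lesssim\sqrt{c_0\rho/L},\qquad\|\hat\Pi-\rho I\|\lesssim\sqrt{d\log M}/p+\sqrt{\rho/L}.$$
For small $c_0$, Lemma 6 now shows that, with probability at least $c_1/4$,
$$d_{\mathrm F}(\hat A_0^L,A_0)\gtrsim\frac{\sqrt{d_0\rho/L}}{\sqrt{d\log M}/p+\sqrt{\rho/L}} .$$
This proves the claim in the first case.

Suppose next that $Ld<p/8$. The space $\mathcal S(\hat A_0^L)$ lies in the span of the $Ld$ selected columns. For each of the $M^L$ fixed choices of indices, this span is uniformly distributed. The projection onto it of a given column of $A_0$ has squared length above $1/2$ with probability at most $e^{-cp}$ (Dasgupta and Gupta, 2003). For small $c_0$ we have $d_0M^Le^{-cp}\le pe^{c_0p/8-cp}\le1/2$. Therefore $d_{\mathrm F}^2(\hat A_0^L,A_0)\ge d_0/2$ with probability at least $1/2$. ∎

### A.3 Proof of Theorem 3

We assume (A1), (A2) and (2) throughout this subsection. Constants depend only on $(d_0,K,C_Y)$, and $C_0$ is chosen last. In particular, $d$ is as large as we need.

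We first show that selection by population risk creates an eigengap at exactly the right subspace (Lemma 8). We then expand the validation error (Lemma 9) and linearise its effect on the selection (Lemma 10).

#### Preliminaries

For $P\sim Q$, let $\Pi_P$ be the orthogonal projector onto $\mathcal S(P)$. Almost surely, $\hat R(P)$ depends on $P$ only through $\mathcal S(P)$. Invariance gives $\mathbb E(PP^T\mid\mathcal S(P))=\Pi_P$. Hence $\Pi^\infty=\mathbb E_*\Pi_{P_{1,*}}$, and we identify $P$ with its span.

The matrix $B:=A_0^T\Pi_PA_0$ has the matrix beta density (Muirhead, 1982, Section 3.3), proportional to
$$\det(B)^{(d-d_0-1)/2}\det(I-B)^{(p-d-d_0-1)/2},\qquad0\prec B\prec I .$$
By invariance, we may represent $P$ as the span of $\bigl(A_0B^{1/2}+A_\perp O_1(I-B)^{1/2},\,A_\perp O_2\bigr)$. Here $O=(O_1,O_2)$ is a uniform orthonormal $d$-frame in $\mathbb R^{p-d_0}$, independent of $B$, and $O_1$ has $d_0$ columns. Then
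$$\Pi_PA_0=A_0B+A_\perp\xi,\qquad\xi:=O_1(B-B^2)^{1/2}.\tag{5}$$

For any unit vector $v$, Dasgupta and Gupta (2003) and a net argument in $\mathbb R^{d_0}$ give
$$\mathbb P(|v^T\Pi_Pv/\rho-1|>t)+\mathbb P(\|B/\rho-I\|>t)\le Ce^{-cd\min(t,t^2)}.\tag{6}$$
The reciprocals of the diagonal entries of $B^{-1}$ and $(I-B)^{-1}$ have laws $\mathrm{Beta}(\frac{d-d_0+1}2,\frac{p-d}2)$ and $\mathrm{Beta}(\frac{p-d-d_0+1}2,\frac d2)$, respectively. Therefore
$$\bigl\|\,\|\rho B^{-1}\|+\|(I-B)^{-1}\|\,\bigr\|_q\lesssim1\qquad\text{for }q\le d/8.\tag{7}$$

The best predictor of $Y$ among polynomials of degree at most $K$ in $P^TX$ is $\mu+\eta_P$, where
$$\eta_P:=\sum_{j=1}^K\langle(\Pi_PA_0)^{\otimes j}T_j,H_j(X)\rangle,\qquad\mathbb E_X(\eta_P\eta_{P'})=\Psi(A_0^T\Pi_P\Pi_{P'}A_0).\tag{8}$$
Its risk is $\operatorname{Var}(Y)-\Psi(B)$, and $\lambda_{\min}(B)^k\lesssim\Psi(B)\lesssim\|B\|^k$. Define the *population score*
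$$s=s(P):=\sqrt d\,\log\Psi(B).$$

Write $B=e^\tau\bar B$ with $\operatorname{tr}\bar B=1$. A *ray* is a curve on which $\tau$ varies while $(\bar B,O)$ stays fixed. A dot denotes differentiation in $\tau$. Along a ray, $\Psi=\sum_{j=1}^Kc_je^{j\tau}$ with $c_j\ge0$, so
$$\sqrt d\le\dot s\le K\sqrt d,\qquad|\ddot s|\le K^2\sqrt d.\tag{9}$$
Given $\bar B$, the density of $\tau$ is $\pi(\tau)\propto e^{\tau dd_0/2}\det(I-e^\tau\bar B)^{(p-d-d_0-1)/2}$. Thus $\dot\pi=-Z\pi$, where
$$Z=\frac{p-d-d_0-1}2\operatorname{tr}\{B(I-B)^{-1}\}-\frac{dd_0}2,\qquad|Z|\lesssim1+d\,\|B/\rho-I\|\,\|(I-B)^{-1}\|.\tag{10}$$
By (6) and (7), $\|Z\|_q\lesssim\sqrt{dq}$ for $1\le q\le d/16$.

Let $F$ and $f$ be the distribution function and density of $s$, and let $f(\cdot\mid\bar B)$ be its conditional density. Put $\phi:=MF^{M-1}$. The candidate with the largest population score in a group has expected projector
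$$\Pi^\circ:=\mathbb E\{\phi(s)\Pi_P\}.$$

#### Selection by population risk

**Lemma 8.** *We have $\sup\phi'\lesssim M^2$ and $\mathbb E\phi'(s)\lesssim\sqrt{\log M}$. Moreover, $A_\perp^T\Pi^\circ A_0=0$, the block $A_\perp^T\Pi^\circ A_\perp$ is a multiple of the identity, and*
$$\operatorname{sep}(\Pi^\circ)\gtrsim\kappa\sqrt{d\log M}/p .$$

*Proof.* The density $\pi$ vanishes at the right end of its support, so $\pi(\tau_0)=\mathbb E(Z1_{\{\tau>\tau_0\}}\mid\bar B)$. By (9),
$$f(x)\le d^{-1/2}\,\mathbb E(Z1_{\{s>x\}}).$$
Hence $\sup f\lesssim1$ and $\sup\phi'\lesssim M^2$. Since $0\le\phi\le M$ and $\mathbb E\phi(s)=1$, Hölder's inequality with $q=2+\log M$ gives
$$\mathbb E\phi'(s)=\int\phi'f\le d^{-1/2}\mathbb E\{Z\phi(s)\}\le d^{-1/2}M^{1/q}\|Z\|_q\lesssim\sqrt{\log M}.$$

The block structure follows from invariance under orthogonal maps that fix $\mathcal S(A_0)$ pointwise. Since $\operatorname{tr}\Pi^\circ=d$, it remains to prove that
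$$p\,v^T\Pi^\circ v-d\gtrsim\kappa\sqrt{d\log M}\qquad\text{for }v=A_0a,\ \|a\|=1.\tag{11}$$

Realise $P$ as the span of a standard Gaussian matrix $G\in\mathbb R^{p\times d}$. The derivative of $\Pi_P$ in a direction $E$ is $(I-\Pi_P)E(G^TG)^{-1}G^T$ plus its transpose. It follows that
$$\|\nabla s\|_F\lesssim\frac{\sqrt d\,\|\Gamma(B)\|\,\|B\|^{1/2}}{\Psi(B)\,\sigma_{\min}(G)},\qquad\langle\nabla s,vv^TG\rangle=\frac{2\sqrt d\;a^T(I-B)\Gamma(B)Ba}{\Psi(B)}.\tag{12}$$
Both quantities have $L^2$ norm at most $p^C$. This follows from (7), the independence of $B$ and $G^TG$, and $\mathbb E\operatorname{tr}(G^TG)^{-1}=d/(p-d-1)$.

The bounded function $w(G)=\phi(s)$ is locally Lipschitz off an algebraic set of codimension at least two, and its gradient is square integrable. So it lies in the Gaussian Sobolev space. Since $\mathbb E(GG^T\mid\Pi_P)=p\Pi_P$, Gaussian integration by parts gives
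$$p\,v^T\Pi^\circ v-d=\mathbb E\{w\,(\|G^Tv\|^2-d)\}=\mathbb E\{\phi'(s)\langle\nabla s,vv^TG\rangle\}.\tag{13}$$

For a small constant $c_1\le1/8$, let
$$\Omega:=\{\|B/\rho-I\|\le c_1\sqrt\kappa,\ \sigma_{\min}(G)\ge\sqrt p/4\}.$$
The singular values of $G$ lie within $\sqrt d+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). With (6), this gives $\mathbb P(\Omega^c)\le Ce^{-c\kappa d}$. By Cauchy–Schwarz and (2), the event $\Omega^c$ contributes at most $M^2p^Ce^{-c\kappa d}\le1/p$ in absolute value to (13), and also to $\mathbb E\|\nabla w\|_F$.

On $\Omega$ we have $\Psi(B)\asymp\rho^k\asymp\rho\|\Gamma(B)\|$, so (12) gives $\|\nabla s\|_F\lesssim1$. The map $\Gamma$ is monotone on positive semidefinite matrices, so $\Gamma(\rho I)/2\preceq\Gamma(B)\preceq2\Gamma(\rho I)$ on $\Omega$.

Write $Ba=\rho(a+e)$ and $(I-B)a=(1-\rho)(a+e')$, where $\|e\|,\|e'\|\le c_1\sqrt\kappa$. In the norm induced by $\Gamma(B)$, both $e$ and $e'$ are at most a quarter as long as $a$. Therefore $(a+e')^T\Gamma(B)(a+e)\ge\frac7{16}a^T\Gamma(B)a$, and
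$$\langle\nabla s,vv^TG\rangle\gtrsim\kappa\sqrt d\qquad\text{on }\Omega.\tag{14}$$

Finally, let $\mathcal I$ be the Gaussian isoperimetric profile. It is concave, symmetric about $1/2$, and satisfies $\mathcal I(x)\gtrsim x\sqrt{\log(1/x)}$ for $x\le1/2$. For $t\in[M/4,M/2]$ we have
$$\mathbb P(w>t)=1-(t/M)^{1/(M-1)}\in[1/(2M),\,3/4].$$
The coarea formula and the Gaussian isoperimetric inequality (Ledoux, 1996) therefore give
$$\mathbb E\|\nabla w\|_F\ge\int_0^M\mathcal I(\mathbb P(w>t))\,dt\gtrsim\sqrt{\log M}.$$
Since $\|\nabla w\|_F\lesssim\phi'(s)$ on $\Omega$, we deduce that $\mathbb E\{\phi'(s)1_\Omega\}\gtrsim\sqrt{\log M}$. Together with (13) and (14), this proves (11). The error $1/p$ is negligible because $\kappa\sqrt d\ge d^{-1/2}$. ∎

#### Expansion of the validation error

Set
$$\nu^2:=\frac{d^K}{\rho^kn}=\frac{d^{K-k}p^k}n,\qquad\omega:=(npM)^{1/d}\log(npM),\qquad\zeta:=(npM)^{-20}.$$
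We write $\tilde O(x)$ for a quantity of absolute value at most $\omega^Cx$. For $j=1,2,3$, define
$$\mathcal B_j:=\bigl\{0\prec B\prec I:\ \sqrt d\,\|B/\rho-I\|+\|\rho B^{-1}\|+\|(I-B)^{-1}\|\le2^j\omega^{C_1}\bigr\}.$$
By (6), and by Markov's inequality applied to (7) with $q=d/8$, we can fix $C_1$ so that $\mathbb P(B\notin\mathcal B_1)\le\zeta$. In the next two lemmas we assume that
$$\nu\le\omega^{-C_2}\tag{15}$$
for a sufficiently large constant $C_2$.

Fix a sample split, and let $\mathbb P_{\mathrm v}$ denote the average over the validation set. For fixed $P$, define
$$\delta(P):=(\mathbb P_{\mathrm v}-\mathbb E)\{2(Y-\mu)\eta_P-\eta_P^2\},\qquad u(P):=\frac{\sqrt d\,\delta(P)}{\Psi(B)}.$$
Let $D=\binom{d+K}K\asymp d^K$ and $R_0:=\mathbb P_{\mathrm v}(Y-\mu)^2+D\{\operatorname{Var}(Y)-\Psi(\rho I)\}/n_1$. The *empirical score* is
$$\hat s(P):=\sqrt d\,\log\{R_0-\hat R(P)\},$$
with the value $-\infty$ if the argument is not positive. Since $R_0$ does not depend on $P$, the selected projection maximises $\hat s$ within its group.

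**Lemma 9.** *Assume (15). There is $\epsilon=\omega^C\nu$, with $C$ not depending on $C_2$, for which the following hold.*

*(a) For each fixed $P$ with $B\in\mathcal B_2$, we have $\|u(P)\|_2\le\epsilon$. With probability at least $1-\zeta$,*
$$|u(P)|\le\epsilon/2\quad\text{and}\quad|\hat s(P)-s(P)-u(P)|\le\epsilon^2 .$$

*(b) If fixed $P$ and $P'$ are joined by a segment of a ray on which $B\in\mathcal B_2$, then $|u(P)-u(P')|\le\epsilon|s(P)-s(P')|$ with probability at least $1-\zeta$.*

*Proof.* Take $q\asymp\log(1/\zeta)$. By Markov's inequality, each $L^q$ bound below holds pointwise, up to a constant factor, outside an event whose probability is a small multiple of $\zeta$. We use two inequalities.

- A scalar or vector polynomial $h$ of degree $j$ satisfies $\|h(X)\|_q\le q^{j/2}\|h(X)\|_2$ (hypercontractivity; Janson, 1997).
- Martingale differences $W_i$ satisfy $\|\sum_iW_i\|_q^2\le q\sum_i\|W_i\|_q^2$ (Rio, 2009).

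On $\mathcal B_2$, (5) shows that $\Pi_PA_0$ and its derivative along the ray have norm $\tilde O(\sqrt\rho)$. By (8), $\|\eta_P\|_2+\|\dot\eta_P\|_2=\tilde O(\rho^{k/2})$. The two inequalities and (A1) give $\|\delta\|_q+\|\dot\delta\|_q=\tilde O(\sqrt{\rho^k/n})$. Also $1/\Psi(B)=\tilde O(\rho^{-k})$ and $0\le\dot\Psi\le K\Psi$, so
$$\|u\|_q+\|\dot u\|_q=\tilde O\bigl(\sqrt{d/(\rho^kn)}\bigr)=\tilde O(\nu).$$
This gives the bounds on $u$ in (a). Integrating along the segment and using (9) gives (b).

Let $\Phi\in\mathbb R^D$ list the orthonormal Hermite polynomials of degree at most $K$, evaluated at the coordinates of $X$ in an orthonormal basis of $\mathcal S(P)$. Put $r=Y-\mu-\eta_P$ and $z=r\Phi$, so that $\mathbb Ez=0$. Let $\bar z_{\mathrm t},\Sigma_{\mathrm t}$ be the training averages of $z$ and $\Phi\Phi^T$, and let $\bar z_{\mathrm v},\Sigma_{\mathrm v}$ be their validation averages. The least squares equations give
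$$\hat R(P)=\mathbb P_{\mathrm v}(Y-\mu)^2-\Psi(B)-\delta(P)-2\bar z_{\mathrm v}^T\Sigma_{\mathrm t}^{-1}\bar z_{\mathrm t}+\bar z_{\mathrm t}^T\Sigma_{\mathrm t}^{-1}\Sigma_{\mathrm v}\Sigma_{\mathrm t}^{-1}\bar z_{\mathrm t}.\tag{16}$$

Hypercontractivity gives $\|v^Tz\|_q=\tilde O(\|v\|)$ for fixed $v$. Hence $\|z\|$ has $L^q$ norm $\tilde O(\sqrt D)$, and so does $z^Tz'$ for an independent copy $z'$. Applying the martingale inequality twice to the off-diagonal sums, and once to the diagonal sum, gives
$$\bar z_{\mathrm v}^T\bar z_{\mathrm t}=\tilde O\Bigl(\frac{\sqrt D}n\Bigr),\qquad\|\bar z_{\mathrm t}\|^2=\frac{\mathbb E\|z\|^2}{n_1}+\tilde O\Bigl(\frac{\sqrt D}n+\frac D{n^{3/2}}\Bigr),\qquad\|\bar z_{\mathrm v}\|^2=\tilde O\Bigl(\frac Dn\Bigr).$$

Two entries of $\Phi$ are independent unless they share a variable, which happens for $O(D^2/d)$ pairs. So $\operatorname{Var}\|\Phi\|^2\lesssim D^2/d$. Since $\Psi(B)-\Psi(\rho I)=\tilde O(d^{-1/2})$, we get
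$$\mathbb E\|z\|^2=D\,\mathbb Er^2+O(D/\sqrt d)=D\{\operatorname{Var}(Y)-\Psi(\rho I)\}+\tilde O(D/\sqrt d).$$

Next, truncate $\Phi\Phi^T$ at $\|\Phi\|^2\le\omega^CD$. By hypercontractivity, $C$ can be chosen so that the probability of truncation and the resulting bias are below any prescribed power of $\zeta$. The Bernstein inequality quoted in Section A.1 then gives
$$\|\Sigma_{\mathrm t}-I\|+\|\Sigma_{\mathrm v}-I\|=\tilde O(\sqrt{D/n}),$$
which is at most $1/2$ by (15). Replacing both matrices by $I$ in (16) therefore costs $\tilde O((D/n)^{3/2})$.

Because $D\ge d$ and $n\gtrsim dD$, all these errors in (16) are $\tilde O(D/(n\sqrt d))$. We conclude that
$$R_0-\hat R(P)=\Psi(B)\bigl[1+d^{-1/2}\{u(P)+\tilde O(\nu^2)\}\bigr].$$
Taking logarithms completes the proof of (a). ∎

#### The effect of the data on selection

**Lemma 10.** *Under (15),*
$$\mathbb E\|\Pi^\infty-\Pi^\circ\|^2=\tilde O\Bigl(\frac{\nu^2d}{p^2}\Bigr),\tag{17}$$
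$$\mathbb E\|A_\perp^T\Pi^\infty A_0\|_F\le C\sqrt{\frac{d\log M}{np}}+\tilde O\Bigl(\frac{\nu^2\sqrt d}p\Bigr).\tag{18}$$

*Proof.* The matrix $\Pi^\infty$ is an average over sample splits, so by Jensen's inequality we may fix the split. Consider one group $P_1,\dots,P_M$, with scores $s_m,\hat s_m$ and selected index $m^*$. Let $(\bar B,O)$ label the ray through $P_1$, and put
$$t:=\max_{m\ge2}s_m,\qquad\hat t:=\max_{m\ge2}\hat s_m .$$
The variable $t$ is independent of $P_1$ and has density $\phi'/M$. By Lemma 8,
$$M\,\mathbb Ef(t\mid\bar B)=\mathbb E\phi'(s)\lesssim\sqrt{\log M}.\tag{19}$$

*Step 1: local regularity.* By (15), $\epsilon$ is smaller than any prescribed power of $1/\omega$. By (9), changing $s$ by at most $3\epsilon$ along a ray changes $\tau$ by at most $3\epsilon/\sqrt d$. Such a move takes $\mathcal B_j$ into $\mathcal B_{j+1}$ for $j=1,2$.

Let $\mathcal E$ be the event that the ray through $P_1$ contains a point $P'$ with $s(P')=t$ and $B(P')\in\mathcal B_2$. This event depends only on $(t,\bar B)$. By (9) and (10),
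$$\partial_x\log f(x\mid\bar B)=-(Z+\ddot s/\dot s)/\dot s=\tilde O(1)\qquad\text{on }\mathcal B_3 .$$
On $\mathcal E$, for $|x-t|\le3\epsilon$, we therefore have
$$f(x\mid\bar B)\asymp f(t\mid\bar B)\lesssim1/\epsilon,\qquad\partial_xf(x\mid\bar B)=\tilde O(f(t\mid\bar B)).\tag{20}$$
The bound $1/\epsilon$ holds because $f(\cdot\mid\bar B)$ integrates to one.

On $\mathcal E$ write $u'=u(P')$. Let $\mathcal G$ be the event on which all of the following hold:

- every $P_m$ has $B\in\mathcal B_1$ and satisfies the two pointwise bounds of Lemma 9(a);
- if $\mathcal E$ occurs, then $|u'|\le\epsilon/2$;
- if $|s_1-t|\le2\epsilon$, then $|u(P_1)-u'|\le2\epsilon^2$.

The third condition makes sense because $B(P_1)\in\mathcal B_1$ and $|s_1-t|\le2\epsilon$ imply $\mathcal E$. The points $P_m$ and $P'$ are independent of the data, so Lemma 9 gives $\mathbb P(\mathcal G^c)\lesssim M\zeta$. On $\mathcal G$ we have $|\hat s_m-s_m|\le\epsilon$ for all $m$, and hence $|\hat t-t|\le\epsilon$.

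*Step 2: proof of (17).* Let $m^\circ$ maximise $s_m$. On $\mathcal G$, we can have $m^*\ne m^\circ$ only if the two largest population scores are within $2\epsilon$. By (19) and (20),
$$\mathbb P(m^*\ne m^\circ,\ \mathcal G\mid\text{data})\le M\,\mathbb P(\mathcal E,\ |s_1-t|\le2\epsilon)=\tilde O(\nu).$$
Let $v$ be a unit vector depending only on the data. By (6), $\max_m|v^T\Pi_{P_m}v-\rho|=\tilde O(\sqrt d/p)$ outside an event of conditional probability at most $M\zeta$. Since $\Pi^\infty-\Pi^\circ=\mathbb E_*(\Pi_{P_{m^*}}-\Pi_{P_{m^\circ}})$, we obtain
$$\|\Pi^\infty-\Pi^\circ\|\le\tilde O(\nu\sqrt d/p)+M\zeta+\mathbb P(\mathcal G^c\mid\text{data}).$$
Squaring and taking expectations proves (17), since $\nu^2\ge1/n$.

*Step 3: linearisation.* Choose a matrix $U$, depending only on the data, with $\|U\|_F=1$ and $\langle U,A_\perp^T\Pi^\infty A_0\rangle=\|A_\perp^T\Pi^\infty A_0\|_F$. By (5),
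$$\mathbb E\|A_\perp^T\Pi^\infty A_0\|_F=\sum_{m=1}^M\mathbb E\{1_{\{m^*=m\}}\langle U,\xi(P_m)\rangle\}.$$
We bound the term $m=1$. The argument does not use the tie-breaking rule, so it applies to every term.

The matrix $O_1$ is centred and independent of $(B(P_1),\hat t,U)$. We may therefore replace the indicator by
$$J:=1_{\{m^*=1\}}-1_{\{s_1>\hat t\}} .$$
Define $\mathcal E':=\mathcal E\cap\{|\hat t-t|\le\epsilon,\ |u'|\le\epsilon/2\}$ and $J':=1_{\mathcal E'}\bigl(1_{\{s_1>\hat t-u'\}}-1_{\{s_1>\hat t\}}\bigr)$. On $\mathcal G$,
$$|J-J'|\le1_{\mathcal E'}\,1_{\{|s_1+u'-\hat t|\le3\epsilon^2\}}.\tag{21}$$
Indeed, if $|s_1-t|>2\epsilon$, then $J=J'=0$. Otherwise $\mathcal E'$ occurs and $|\hat s_1-s_1-u'|\le3\epsilon^2$, which gives (21).

Now condition on the data, on $P_2,\dots,P_M$ and on $(\bar B,O)$. This fixes $U$, $t$, $\hat t$, $u'$ and $\mathcal E'$, while $s_1$ has density $f(\cdot\mid\bar B)$. Let $\xi_x$ be the value of $\xi$ at the point of the ray with score $x$, and set $\chi(x):=\langle U,\xi_x\rangle f(x\mid\bar B)$. By (5) and (20), on $\mathcal E$ and for $|x-t|\le3\epsilon$,
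$$|\chi(x)|+|\chi'(x)|\le\Upsilon:=\omega^C\sqrt\rho\,\|O_1^TU\|_F\,f(t\mid\bar B).$$
The frame $O$ is independent of $(U,t,\bar B)$, and $\mathbb E_O\|O_1^TU\|_F^2=d_0/(p-d_0)$. Thus (19) gives $M\,\mathbb E\Upsilon=\tilde O(\sqrt d/p)$.

The conditional expectation of $J'\langle U,\xi(P_1)\rangle$ is
$$1_{\mathcal E'}\int_{\hat t-u'}^{\hat t}\chi(x)\,dx=1_{\mathcal E'}\,u'\chi(t)+O(\epsilon^2\Upsilon).$$
The discrepancy in (21) contributes a further $O(\epsilon^2\Upsilon)$. After taking expectations, $\mathcal G^c$ contributes $O(M\zeta)$. Replacing $\mathcal E'$ by $\mathcal E$ costs $O(\sqrt{M\zeta})$. This follows from Cauchy–Schwarz, because $\mathcal E\setminus\mathcal E'\subseteq\mathcal G^c$, $|\chi(t)|\lesssim1/\epsilon$ and $\|u'1_{\mathcal E}\|_2\le\epsilon$.

For fixed $B$, let $h(B):=\mathbb E\|\mathbb E_O\{u(P)\xi\}\|_F$, where the outer expectation is over the data. Integrate first over $O$, then over the data, and finally over $(t,\bar B)$. Since $t$ has density $\phi'/M$,
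$$M\,\mathbb E\{1_{\mathcal E}u'\chi(t)\}\le M\,\mathbb E\{1_{\mathcal E}\,f(t\mid\bar B)\,h(B(P'))\}\le\mathbb E\{\phi'(s)h(B)\}.$$
Summing over $m$ yields
$$\mathbb E\|A_\perp^T\Pi^\infty A_0\|_F\le\mathbb E\{\phi'(s)h(B)\}+\tilde O(\nu^2\sqrt d/p).\tag{22}$$

*Step 4: the linear term.* Fix $B$ and put $\beta=\max(\|B\|,\rho)$. For $i=1,2$, let $V_i:=\mathbb E_O(\eta_P^i\,\xi)$, a matrix-valued polynomial in $X$. Then
$$\mathbb E_O\{\delta(P)\xi\}=(\mathbb P_{\mathrm v}-\mathbb E)\{2(Y-\mu)V_1-V_2\}.$$
By Cauchy–Schwarz and hypercontractivity, its expected squared Frobenius norm is $O\{(\mathbb E\|V_1\|_F^2+\mathbb E\|V_2\|_F^2)/n\}$.

For every matrix $E$ with $\|E\|_F=1$, we have $\mathbb E_O\langle E,\xi\rangle^2\lesssim\beta/p$. Hence $\|V_2\|_F^2\lesssim(\beta/p)\,\mathbb E_O\eta_P^4$, and so $\mathbb E\|V_2\|_F^2\lesssim\beta^{2k+1}/p$.

For $V_1$, let $\xi'$ be formed from the same $B$ and an independent copy of $O$, and put $N=\xi^T\xi'$. Then $\mathbb EN=0$, and $\mathbb E\|N\|^j\lesssim(\beta/\sqrt p)^j$ for $j\le K+1$. By (5) and (8),
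$$\mathbb E\|V_1\|_F^2=\mathbb E\bigl[\{\Psi(B^2+N)-\Psi(B^2)\}\operatorname{tr}N\bigr]\lesssim\sum_{j=k}^K\mathbb E\bigl\{\|N\|^2(\beta^2+\|N\|)^{j-1}\bigr\}\lesssim\frac{\beta^{2k}}p .$$
The last step uses $\beta/\sqrt p\le\beta^2$, which holds because $d\ge\sqrt p$.

We have shown that
$$h(B)\lesssim\sqrt{\frac d{np}}\Bigl(\frac\beta{\lambda_{\min}(B)}\Bigr)^k .$$
The last factor is bounded when $\|B/\rho-I\|\le1/2$. By (6), (7) and Lemma 8, the complementary event contributes at most $M^2p^Ce^{-cd}\le1$ to $\mathbb E[\phi'(s)\{\beta/\lambda_{\min}(B)\}^k]$. Hence $\mathbb E\{\phi'(s)h(B)\}\lesssim\sqrt{d\log M/(np)}$, and (18) follows from (22). ∎

*Proof of Theorem 3.* Suppose first that (15) holds. Let $\gamma_0=\operatorname{sep}(\Pi^\circ)$, so that $\gamma_0\gtrsim\kappa\sqrt{d\log M}/p$ by Lemma 8. By (17) and Markov's inequality, the event $\{\|\Pi^\infty-\Pi^\circ\|\le\gamma_0/4\}$ fails with probability $\tilde O(\nu^2/\kappa^2)$. On this event $\operatorname{sep}(\Pi^\infty)\ge\gamma_0/2$. Lemma 6, Theorem 2(ii) and the triangle inequality then give
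$$\mathbb E_*d_{\mathrm F}(\hat A_0^L,A_0)\lesssim\frac{\|A_\perp^T\Pi^\infty A_0\|_F+\sqrt{\rho/L}}{\gamma_0}.$$
Taking expectations and using (18), we find that
$$\mathbb E\,d_{\mathrm F}(\hat A_0^L,A_0)\lesssim\frac1\kappa\Bigl(\sqrt{\frac pn}+\sqrt{\frac p{L\log M}}\Bigr)+\frac{\omega^C\nu^2}{\kappa^2}.$$
If we take $C\ge2C_2$, this bound also holds trivially when (15) fails.

It remains to simplify the last term. If $\log n\le d$, then $\omega\le e^2\log(npM)$, which gives the stated bound. If $\log n>d$, then (2) gives $pM\le n^{1/C_0}$, $d\ge C_0$ and $1/\kappa\le p$. For large $C_0$ we then have $\omega^C\lesssim n^{1/4}$ and $\nu^2/\kappa^2\le p^{K+2}/n\le n^{-3/4}$. The last term is thus $O(n^{-1/2})$, and it is absorbed by the first. ∎

### A.4 Proof of Corollary 4

The condition on $n$ makes the last term of Theorem 3 of order at most $\sqrt{p/n}$, which proves the upper bound. In view of Theorem 2(iii), it remains to prove the lower bound of order $\sqrt{p/n}$. We use the standard Fano argument.

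Choose $e^{cp}$ unit vectors $v\in\mathcal S(A_\perp)$ with mutual distances at least $1/2$. For $0<h\le1/2$, form $A_v$ by replacing the first column $a_1$ of $A_0$ with $\sqrt{1-h^2}\,a_1+hv$. For $v\ne v'$,
$$A_v^TA_{v'}=\operatorname{diag}(\theta,1,\dots,1),\qquad h^2/8\le1-\theta\le2h^2 .$$
Thus $d_{\mathrm F}^2(A_v,A_{v'})=1-\theta^2\ge h^2/8$. The Kullback–Leibler divergence between the two corresponding laws of the sample is at most
$$\frac n{\sigma^2}\sum_j(1-\theta^j)\|T_j\|^2\le\frac{2nh^2}{\sigma^2}\sum_jj\|T_j\|^2 .$$
Take $h$ to be a small multiple of $\sqrt{p/n}$, which is allowed because (2) implies $n\ge p$. By Fano's inequality, every estimator has expected error $\gtrsim\sqrt{p/n}$ at some $A_v$. By rotational invariance, the ensemble estimator has the same risk at every $A_v$ as at $A_0$. ∎

### A.5 Proof of Theorem 5

Here $\kappa=1$, $\omega=n^{o(1)}$ and $\nu\le n^{-c}$ for some $c>0$. So (2) and (15) hold for large $p$, and $\tilde O(\nu)\to0$. By Lemma 8, $\Pi^\circ=\rho'I+\gamma A_0A_0^T$ for some $\rho'$, where
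$$\gamma=\frac p{p-1}\Bigl(\mathbb E\max_{m\le M}B_m-\rho\Bigr)$$
and the $B_m$ are independent copies of $B$.

Write $B_m=S_m/S_m'$, where $S_m\sim\chi_d^2$ is a partial sum of $S_m'\sim\chi^2_p$. Chi-squared concentration gives
$$\mathbb E\max_m|pB_m-S_m|\lesssim d\sqrt{(\log M)/p}=o(\sqrt{d\log M}).$$
Also $\mathbb E\max_mS_m-d\sim2\sqrt{d\log M}$. The upper bound follows from the moment generating function. The lower bound follows from Cramér's moderate deviation theorem, since $M\to\infty$ and $\log M=o(d^{1/3})$. Therefore $\gamma\sqrt{L/\rho}\to\theta:=2\sqrt\alpha$. By Lemma 7 and (17), in operator norm,
$$S:=\sqrt{L/\rho}\,(\hat\Pi-\rho'I)=W+\theta A_0A_0^T+o_P(1),\qquad W:=\sqrt{L/\rho}\,(\tilde\Pi-\rho I).$$

Write the $N=Ld$ columns that form $\tilde\Pi$ as $v_i=G_i/\|G_i\|$, with $G_i\sim N_p(0,I)$ independent. Put $W'=(Np)^{-1/2}\sum_i(G_iG_i^T-I)$. Then
$$W'-W=\sqrt{p/N}\sum_i(\|G_i\|^2/p-1)\,v_iv_i^T .$$
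The scalar coefficients are centred, independent of the $v_i$, and have fourth moment $O(p^{-2})$. Expanding the trace gives
$$\mathbb E\operatorname{tr}(W'-W)^4\lesssim N^{-2}(N+N^2/p)\to0 .$$

Since $N/p\to\infty$, the spectral distribution of $W'$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). The Gaussian singular value bound quoted in the proof of Lemma 8 gives $\|W'\|\le2+o_P(1)$. For an orthogonally invariant matrix with these two properties, Benaych-Georges and Nadakuditi (2011, Theorem 2.1) give, for each $x>0$,
$$\lambda_1(W'+xA_0A_0^T)\to\psi(x):=\begin{cases}2,&x\le1,\\x+1/x,&x>1.\end{cases}$$
Their theorem is stated for almost sure convergence, and the version in probability follows by passing to subsequences.

The convex function $x\mapsto\lambda_1(S+xA_0A_0^T)$ thus converges pointwise in probability to $\psi(\theta+x)$ near $x=0$. The squared overlap $(A_0^T\hat A_0^L)^2$ is a subgradient of this function at zero, and $\psi$ is differentiable. Hence the squared overlap converges in probability to $\psi'(\theta)=(1-\theta^{-2})_+$. Since $d_{\mathrm F}^2(\hat A_0^L,A_0)=1-(A_0^T\hat A_0^L)^2$ and $\theta^2=4\alpha$, the theorem follows. ∎
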